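\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sat}{sat}
\newcommand{\cU}{\mathcal U}

\title{Event-Triggered Control of Nonlinear Vehicle Platoons with Input
Saturation and Small Input Delay: Order-Optimal Precision for Every
Platoon Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N$ uncertain third-order nonlinear vehicles which follow a leader
of bounded velocity and input under the constant spacing policy. The
disturbances are bounded and Lipschitz, and each input is limited to $[-U,U]$
and delayed by at most $d$. A follower has exact on-board measurements, knows
its index and a nominal initial velocity, and does not communicate. We design
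a control law, independent of $N$, from a reference filter and an
event-triggered extended state observer (ESO). If $U$ exceeds a level
$U_\Delta$ and $d>0$ is below a constant, both independent of $N$, the law
guarantees string stability and an ultimate spacing error of order
$\min\{N^2d^3,d\}$. No deterministic causal law using the same measurements
has a worst-case error of smaller order. If all vehicles start at the nominal
velocity with zero acceleration, the level $U_\Delta$ is sharp: below it, the
worst-case error stays away from zero even for one follower without delay.
For $d=0$ and $U>U_\Delta$, every precision $\epsilon>0$ is attained. For
fixed $N$ and $\epsilon\to0$, the inter-event times are then at least of order
$\epsilon^{1/3}$, which is optimal for piecewise constant inputs.

\medskip
\noindent\textbf{Keywords:} Platoon control; Event-triggered extended state
observer; Input delay; Input saturation; String stability
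\end{abstract}

\section{Introduction}

A vehicle platoon saves road space and fuel to the extent that its members can
hold short gaps accurately. This is hardest to guarantee when the desired gap
is constant and each follower observes only the vehicle ahead, because every
correction made by one vehicle becomes a disturbance for the next.

For linear vehicle models, this effect has been studied at length. Limitations
of linear controllers were established by \citet{seiler} and
\citet{middleton}, and \citet{farnam} treated identical, possibly nonlinear,
discrete-time controllers with relative measurements. Non-identical
controllers avoid some of these limitations \citep{khatir,pates}. The gains of
\citet{khatir} grow along the platoon, and \citet{qiu} obtain sublinear growth
with the help of communication. Another remedy is to change the spacing
policy, for instance by a small time headway \citep{liu21} or by a policy that
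incorporates the actuation delay \citep{wijnbergen}.

For uncertain nonlinear models, prescribed performance and funnel controllers
were given by \citet{verginis} and \citet{berger}. Recently, \citet{trakas}
obtained collision avoidance under input constraints, with bounds independent
of the platoon length. Their vehicles are of second order and have no delay,
and their time headway must exceed a positive constant. \citet{wang} combine
event triggering, saturation and delay for second-order vehicles which all
receive the leader's trajectory by broadcast.

The work closest to ours is that of \citet{llg}. For uncertain third-order
vehicles with constant spacing and on-board sensing, their Theorem~1 gives
string stability, convergence to any precision $\epsilon$ and the absence of
Zeno behavior. The inputs there are unlimited and act without delay, and the
acceleration bounds on which the design rests grow at least exponentially
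along the platoon (Remark~\ref{rem:compare}). They leave open the simultaneous
treatment of input delay and input saturation.

In this paper, we solve that problem for small delays and determine what the
two constraints cost. We keep the model, the assumptions and the exact
on-board measurements of \citet{llg}. Each follower also knows its index and a
nominal initial velocity. Let $U$ be the input limit and $d$ the delay bound,
and let $\Delta$ bound the initial accelerations and the deviations of the
initial velocities from the nominal one. The results are as follows.
\begin{itemize}
\item There is a level $U_\Delta$, independent of $N$ and $\epsilon$, with the
following property. For $U>U_\Delta$ and $0<d\le d_0$, where $d_0$ is
independent of $N$, one event-triggered law gives string stability for all
$N$, with uniformly bounded velocities, accelerations and jerks. The spacing
error of follower $i$ is $O(\min\{i^2d^3,d\})$ after a time $O(i^2)$. For
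$d=0$, every precision is attained.
\item Every deterministic causal law with these measurements has worst-case
ultimate error at least of order $\min\{N^2d^3,d\}$. Thus, in the above range
of $U$ and $d$, the optimal error grows quadratically with $N$ until $N$ is of
order $1/d$, and then levels off.
\item The level $U_\Delta$ equals a constant $U^*$ for $\Delta=0$ and tends to
$U^*$ as $\Delta\to0$. For $U<U^*$, arbitrarily fine precision is impossible,
even with $N=1$ and $d=0$.
\item For $d=0$, $U>U_\Delta$ and fixed $N$, the law attains a small precision
$\epsilon$ with inter-event times at least of order $\epsilon^{1/3}$. No law
with piecewise constant inputs guarantees a larger order.
\end{itemize}
To our knowledge, matching bounds in both $N$ and $d$ have not been given
before.

Several ingredients are borrowed. The ESO goes back to \citet{han}, and we use
the event-triggered form of \citet{llg}. Its analysis under saturation by
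separation of time scales follows the idea of \citet{freidovich}. Our
smoothing filter acts like a small time headway, as in \citet{liu21}, and our
rate limiter is a first-order car-following rule in the spirit of
\citet{newell}. Using non-identical controllers to keep a product of transfer
functions close to one in norm is an idea found in \citet{pates}. The new part
is the reference filter. In the front of the platoon it contains predictors
whose products telescope, so that they cancel the lag to second order without
compounding their gains. In the rear, the limiter stops the accumulation of
velocity errors, and its action is small enough to be treated as a
perturbation in the estimates of acceleration and jerk.

Section~2 states the problem and Section~3 constructs the control law.
Section~4 contains the stability theorem and the lower bounds. Section~5
evaluates the explicit bounds in an example, and Section~6 concludes. The
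proofs are in the appendices.

\section{Problem formulation}

The virtual leader is described by
\begin{equation}\label{leader}
\dot p_0=v_0,\qquad \dot v_0=a_0,\qquad \tau_0\dot a_0=-a_0+u_0,
\end{equation}
with $\tau_0>0$, and the followers $i=1,\dots,N$ by
\begin{equation}\label{follower}
\dot p_i=v_i,\qquad \dot v_i=a_i,\qquad
\dot a_i=f_i(v_i,a_i)+\sigma_i(t)+b_iu_i(t-d_i(t)),\qquad |u_i|\le U,
\end{equation}
where
\[
f_i(v,a)=-\frac a{\tau_i}-\frac{c_iv^2}{m_i\tau_i}-\frac{g\mu_i}{\tau_i}
-\frac{2c_iva}{m_i},\qquad b_i=\frac1{m_i\tau_i}.
\]
Here $p_i,v_i,a_i$ denote position, velocity and acceleration, $\sigma_i$ is a
disturbance, and $g$ is the acceleration of gravity. The mass $m_i$, the
resistance coefficients $c_i,\mu_i$ and the engine time constant $\tau_i$ are
unknown. So is the delay $d_i$, a measurable function with values in $[0,d]$.
For $t<0$, $u_i$ is any Borel function bounded by $U$. The model of
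\citet{llg} is the case $d=0$ with no input limit.

Let $r_i$ be the desired gap and $e_i=p_{i-1}-p_i-r_i$ the spacing error.
Follower $i$ measures $v_i$, $a_i$, $v_{i-1}$ and $e_i$. Given a safe error
$\delta\in(0,\min_ir_i)$, an initial tolerance $\iota\in[0,\delta)$ and a
precision $\epsilon>0$, we pursue the two objectives of \citet{llg}.

\smallskip
\noindent A. String stability: if $\max_i|e_i(0)|\le\iota$, then
$|e_i(t)|\le\delta$ for all $i$ and $t\ge0$.

\noindent B. Closed-loop stability: for the same initial errors,
$\limsup_{t\to\infty}|e_i(t)|\le\epsilon$ for all $i$.

\smallskip
We write $\sat_U$ for the projection onto $[-U,U]$ and $\|\cdot\|$ for the
essential supremum norm. For a stable proper rational function $D(s)$, $Dx$ is
the convolution of $x$ with the impulse response of $D$. This response is a
finite measure on $[0,\infty)$, and $\|D\|_1$ is its total variation. Thus
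$\|Dx\|\le\|D\|_1\|x\|$, and $\|\cdot\|_1$ is submultiplicative. We fix a
smooth function $\chi:\mathbb R\to[0,1]$ which equals $1$ on $[-1/2,1/2]$ and
vanishes outside $(-1,1)$.

\section{Distributed control law based on a reference filter and an
event-triggered ESO}

The law has a time scale $h\in(0,1]$ and a ratio $\kappa\in(0,1]$, which
determine
\[
\lambda=\kappa h,\qquad l=\frac1{\kappa^2h},\qquad n=\lfloor1/h\rfloor .
\]
The nominal velocity $v^*$ and the positive parameters
$T_0,T_1,L,V_i,\hat b$ are specified in Section~4.

\medskip
\noindent\textbf{Step 1: Treatment of the initial states.}
For $t\in\mathbb R$, let
\begin{equation}\label{start}
\rho_i(t)=\chi\Big(\frac t{T_0}\Big)\Big[(v_i(0)-v^*)t+a_i(0)\frac{t^2}2\Big],
\qquad
o_i(t)=e_i(0)\Big[1-\chi\Big(\frac t{T_1i^2}\Big)\Big]\mathbf 1_{t\ge0},
\end{equation}
where $i\ge0$ in the first formula and $i\ge1$ in the second. The term
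$\rho_i$ absorbs the initial velocity and acceleration, and $o_i$ removes the
initial spacing error.

Follower $i$ does not measure $a_{i-1}(0)$. It forms $\hat\rho_{i-1}$ from
$\rho_{i-1}$ by replacing $a_{i-1}(0)$ with $0$ for $t<\lambda^4$, and with
$(v_{i-1}(\lambda^4)-v_{i-1}(0))/\lambda^4$ for $t\ge\lambda^4$. It then
computes
\begin{equation}\label{X}
X_i(t)=\big[p_{i-1}(t)-p_{i-1}(0)-v^*t-\hat\rho_{i-1}(t)+o_i(t)\big]
\mathbf 1_{t\ge0}.
\end{equation}
No absolute position is needed, since $p_i(t)-p_i(0)=\int_0^tv_i$ and
$p_{i-1}(t)-p_{i-1}(0)=\int_0^tv_i+e_i(t)-e_i(0)$.

\medskip
\noindent\textbf{Step 2: The reference filter.}
Let $K=(1+hs)^{-4}$ and $F_0=1$. For $1\le i\le n$, define the predictor
\begin{equation}\label{F}
F_i=1+4W_i+\Big(4L+8-\frac2i\Big)W_i^2,\qquad W_i=\frac{ihs}{1+Lihs}.
\end{equation}
Put $F_i=F_n$ for $i>n$, and $H_i=KF_i/F_{i-1}$ for all $i\ge1$. The filter
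output is
\begin{align}
y_i&=H_iX_i, && i\le n,\label{front}\\
y_i&=K\xi_i,\qquad
\dot\xi_i=-v^*+V_i\sat_1\Big(\frac{X_i-\xi_i}{\lambda^3}\Big)\quad(t>0),
&& i>n,\label{rear}
\end{align}
where $\xi_i(t)=0$ for $t\le0$. The reference displacement and the tracking
error are
\begin{equation}\label{Y}
Y_i=v^*t+\rho_i+y_i,\qquad \tilde p_i=p_i-p_i(0)-Y_i .
\end{equation}
The filters have relative degree four. Hence $y_i\in C^3(\mathbb R)$, its
first three derivatives are linear functions of the filter state, and
\begin{equation}\label{match}
\tilde p_i(0)=\dot{\tilde p}_i(0)=\ddot{\tilde p}_i(0)=0.
\end{equation}

\medskip
\noindent\textbf{Step 3: The ESO and the control input.}
The unmodeled dynamics $q_i=\dot a_i-\hat bu_i$ include the effect of the
delay. They are estimated by
\begin{equation}\label{eso}
\dot z_i=-lz_i-l^2a_i-l\hat bu_i,\qquad z_i(0)=-la_i(0),\qquad
\hat q_i=z_i+la_i .
\end{equation}
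The desired jerk and the corresponding command are
\begin{equation}\label{w}
w_i=Y_i^{(3)}-\frac{\tilde p_i}{\lambda^3}-\frac{3\dot{\tilde p}_i}{\lambda^2}
-\frac{3\ddot{\tilde p}_i}{\lambda},\qquad
\zeta_i=\frac{w_i-\hat q_i}{\hat b}.
\end{equation}
Starting from $t^i_1=0$, the input is
\begin{equation}\label{trigger}
\begin{aligned}
u_i(t)&=\sat_U\zeta_i(t^i_k),\qquad t\in[t^i_k,t^i_{k+1}),\\
t^i_{k+1}&=\inf\{t>t^i_k:\ |\sat_U\zeta_i(t)-u_i(t^i_k)|\ge\kappa U\}.
\end{aligned}
\end{equation}
The held value drives both the ESO and the actuator, whereas in \citet{llg}
the actuator is updated continuously.

\section{Stability analysis and limits of the vehicle platoon system}

The bounds in the following assumptions are known and are common to all
vehicles.

\smallskip
\noindent\textbf{A1.} The input $u_0$ is measurable, and
$|u_0|\le\overline u_0$ and $|v_0|\le\overline v_0$, where
$\overline u_0,\overline v_0>0$.

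\noindent\textbf{A2.} Each $\sigma_i$ is bounded by $\overline\sigma_1$ and
Lipschitz with constant $\overline\sigma_2$.

\noindent\textbf{A3.} We have $m_i\in[\underline m,\overline m]$,
$c_i\in[\underline c,\overline c]$, $\mu_i\in[\underline\mu,\overline\mu]$ and
$\tau_i\in[\underline\tau,\overline\tau]$, where
$\underline m,\underline\tau>0$ and $\underline c,\underline\mu\ge0$.

\noindent\textbf{A4.} For some $v^*\in[-\overline v_0,\overline v_0]$ and
$\Delta\ge0$, we have $|v_i(0)-v^*|\le\Delta$ and $|a_i(0)|\le\Delta$ for
$i\ge0$. Also $|e_i(0)|\le\iota$ for $i\ge1$.

\smallskip
We refer to $g,\tau_0,\delta,U$ and the constants in A1--A4 as the
\emph{data}. The data do not include $N$, $d$ or $\epsilon$.

We first quantify the input needed to copy a given motion. For
$x:\mathbb R\to\mathbb R$ with $\dot x\in W^{2,\infty}(\mathbb R)$, define the
seminorm
\[
\|x\|_*=\max\big\{\|\dot x\|/\overline v_0,\
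\|\ddot x+\tau_0x^{(3)}\|/\overline u_0\big\}.
\]
Its unit ball consists of leader motions that satisfy A1 on the whole time
axis. Since $\ddot x=(1+\tau_0s)^{-1}(\ddot x+\tau_0x^{(3)})$, we have
\begin{equation}\label{jets}
\|\dot x\|\le\overline v_0\|x\|_*,\qquad
\|\ddot x\|\le\overline u_0\|x\|_*,\qquad
\|x^{(3)}\|\le2\overline u_0\|x\|_*/\tau_0 .
\end{equation}
Let $\Theta$ be the box of all $\theta=(m,c,\mu,\tau,\sigma)$ allowed by A3
and $|\sigma|\le\overline\sigma_1$. By \eqref{follower}, the input which
produces the jerk $w$ at the state $(v,a)$ is
\[
G_\theta(v,a,w)=m\tau(w-\sigma)+ma+cv^2+2c\tau va+mg\mu .
\]
Write $G_\theta[x]=G_\theta(\dot x,\ddot x,x^{(3)})$, and set
\begin{equation}\label{Ustar}
\cU(\varrho)=\sup\big\{\|G_\theta[\varrho x]\|:\ \|x\|_*\le1,\
\theta\in\Theta\big\},\qquad U^*=\cU(1).
\end{equation}
The function $\cU$ is nondecreasing on $(0,\infty)$. By \eqref{jets}, it is
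finite and locally Lipschitz. Writing
$a+\tau w=(\tau/\tau_0)(a+\tau_0w)+(1-\tau/\tau_0)a$ gives
\begin{equation}\label{Uexplicit}
U^*\le\overline m\,\overline u_0\max\{1,2\overline\tau/\tau_0-1\}
+\overline c\,\overline v_0^2
+2\overline c\,\overline\tau\,\overline v_0\overline u_0
+\overline mg\overline\mu+\overline m\,\overline\tau\,\overline\sigma_1 .
\end{equation}
To account for the initial states, let
\begin{equation}\label{B}
\begin{gathered}
T_0=\min\Big\{1,\frac{\delta-\iota}{6\Delta}\Big\},\qquad
B=\Delta\big(\|t\chi(t/T_0)\|_*+\tfrac12\|t^2\chi(t/T_0)\|_*\big),\\
U_\Delta=\cU(1+2B),
\end{gathered}
\end{equation}
with $T_0=1$ if $\Delta=0$. Then $\|\rho_i\|_*\le B$. Moreover, $U_\Delta=U^*$
for $\Delta=0$, and $U_\Delta\to U^*$ as $\Delta\to0$.

The first lemma concerns one follower and its ESO.

\begin{lemma}\label{lem:track}
Suppose that A2--A3 hold and $\hat b=1/(\underline m\,\underline\tau)$. Let
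$\varrho,S>0$ and $U>\cU(\varrho)$. There are $\kappa_0\in(0,1]$ and $C>0$,
depending only on the data, $\varrho$ and $S$, with the following property.
Let $\kappa\le\kappa_0$, $h\le1$ and $d\le\kappa^3h$. Let
$Y_i\in C^3(\mathbb R)$ satisfy \eqref{match} and $\|Y_i\|_*\le\varrho$, and
let $Y_i^{(3)}$ be Lipschitz with constant $S/h$. Then \eqref{follower} under
\eqref{eso}--\eqref{trigger} has a unique solution on $[0,\infty)$, and
\[
|\tilde p_i|\le\lambda^3,\qquad
|v_i|+|a_i|+|\dot a_i|+|q_i-\hat q_i|\le C,\qquad
t^i_{k+1}-t^i_k\ge\kappa^3h/C .
\]
\end{lemma}

See Appendix~A for the proof. The second lemma, proved in Appendix~B, collects
the properties of the filters.

\begin{lemma}\label{lem:filter}
Let $\eta,h\in(0,1]$ and $L=112/\eta$.
\begin{enumerate}
\item[(a)] Both $F_i$ and $1/F_i$ are stable and proper, $F_i(0)=1$,
$\|F_i\|_1\le1+\eta/2$, and $\|F_i/F_j\|_1\le3$ for all $i,j\ge0$.
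\item[(b)] For $j\ge1$ and $0\le k\le4$, we have
$\|s^kK^j\|_1\le\big(2/(h\sqrt j)\big)^k$.
\item[(c)] For $1\le i\le n$, $\|s^{-3}(1-H_i)\|_1\le Ci^2h^3$, where $C$
depends only on $L$. For $i>n$, $\|s^{-1}(1-H_i)\|_1=4h$.
\end{enumerate}
\end{lemma}

We now state the main theorem.

\begin{theorem}\label{thm:main}
Suppose that A1--A4 hold and $U>U_\Delta$. Consider
\eqref{leader}--\eqref{follower} under the law of Section~3, with $T_0$ given
by \eqref{B} and with the following choices.
\begin{enumerate}
\item[C1.] The number $\eta\in(0,1]$ is so small that $\cU(\varrho)<U$, where
\[
\varrho_1=(1+\eta)(1+B)+2\eta,\qquad \varrho=\varrho_1+\eta+B.
\]
\item[C2.] $L=112/\eta$, $V_i=\overline v_0(\varrho_1+\eta-\eta/i)$ and
$\hat b=1/(\underline m\,\underline\tau)$.
\item[C3.] $T_1\ge1$ is so large that
$\delta\|\chi(t/(T_1i^2))\|_*\le\eta/(6i^2)$ for all $i\ge1$.
\end{enumerate}
There are $\kappa,h_0\in(0,1]$ and $C_1>0$, depending only on the data and
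these choices, such that for all $N\ge1$, $h\in(0,h_0]$ and
$d\in[0,\kappa^3h]$ the closed loop has a unique solution on $[0,\infty)$, and
every follower satisfies:
\begin{enumerate}
\item[(i)] $|e_i(t)|\le\delta$ for all $t\ge0$;
\item[(ii)] $|e_i(t)|\le C_1\min\{i^2h^3,h\}$ for all $t\ge T_1i^2$, and for
all $t\ge0$ if $\iota=\Delta=0$;
\item[(iii)] $|u_i|\le U$ and $|v_i|+|a_i|+|\dot a_i|+|q_i-\hat q_i|\le C_1$;
\item[(iv)] $t^i_{k+1}-t^i_k\ge h/C_1$ for all $k$.
\end{enumerate}
\end{theorem}

Appendix~C contains the proof. Condition C1 can be met because $\cU$ is
continuous, and C3 because $\|\chi(t/T)\|_*=O(1/T)$ for $T\ge1$. We regard
$\eta$ and $T_1$ as fixed by the data. Objectives A and B hold for every $N$
as soon as, in addition, $h\le\epsilon/C_1$.

\begin{remark}\label{rem:compare}
For $d=0$, Theorem~\ref{thm:main} yields all the conclusions of Theorem~1 of
\citet{llg}, with a different law. Indeed, any finite set of initial
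velocities and accelerations satisfies A4 for some $\Delta$, and in the
absence of an input limit any $U>U_\Delta$ may be chosen.

In the notation of that paper, its condition on the filter parameters gives
\[
\frac1{\kappa_{1i}}\ge
\frac{3\xi_i^2+\epsilon^2\alpha_{3i}^2}{2\xi_i\epsilon^2}
\ge\frac{\sqrt3\,\alpha_{3i}}{\epsilon},\qquad
\alpha_{3i}\ge\frac{\overline a_{i-1}}{h_{1i}},\qquad
\overline a_i\ge\frac{h_{1i}\delta}{\kappa_{1i}} .
\]
So its acceleration bounds satisfy
$\overline a_i\ge(\sqrt3\,\delta/\epsilon)^i\,\overline a_0$ for every
permitted design. The bounds in (iii) depend on neither $i$ nor $\epsilon$.
\end{remark}

We turn to lower bounds. An \emph{on-board law} is any deterministic rule that
produces measurable inputs $u_i(t)\in[-U,U]$ from the motions of vehicles
$i-1$ and $i$ on $[0,t]$. It may depend on $i$, $N$, $d$ and the data. Its
\emph{precision} is the supremum of $\max_i\limsup_{t\to\infty}|e_i(t)|$ over
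all solutions allowed by A1--A4 and the delay bound. The precision is infinite
if global existence fails in one of the allowed cases. Define
\begin{equation}\label{Phi}
\Phi(T)=\int_0^T\big(1-e^{-(T-t)/\tau_0}\big)
\min\{\overline u_0t,\overline v_0\}\,dt .
\end{equation}

\begin{theorem}\label{thm:lower}
There is $C_2>0$, depending only on the data, such that the following holds
for all $N\ge1$, all $d\ge0$ and every on-board law.
\begin{enumerate}
\item[(a)] The precision is at least $\Phi(Nd)/N$, and
$\Phi(Nd)/N\ge\min\{N^2d^3,d\}/C_2$.
\item[(b)] If $U<U^*$, the precision is at least $1/C_2$.
\item[(c)] Let $T\in(0,1]$. If $u_1$ is always piecewise constant, with
switching times at least $T$ apart, the precision is at least $T^3/C_2$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~D. The two theorems determine the order of
$\epsilon^*(N,d)$, the infimum of the precision over all on-board laws.

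\begin{corollary}\label{cor}
Under A1--A4, let $U>U_\Delta$ and $d_0=\kappa^3h_0$. For all $N\ge1$ and
$0<d\le d_0$,
\[
C_2^{-1}\min\{N^2d^3,d\}\ \le\ \epsilon^*(N,d)\ \le\
C_1\kappa^{-9}\min\{N^2d^3,d\}.
\]
The upper bound is achieved, together with string stability, by a law
independent of $N$.

For $d=0$ and $0<\epsilon\le C_1h_0^3$, precision $\epsilon$ is achieved with
inter-event times at least $C_1^{-1}(\epsilon/(C_1N^2))^{1/3}$. If
$\epsilon<1/C_2$, no on-board law with piecewise constant inputs and precision
at most $\epsilon$ guarantees a time between switches larger than
$(C_2\epsilon)^{1/3}$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $h=d/\kappa^3$ and with
$h=(\epsilon/(C_1N^2))^{1/3}$, respectively. The converse statements are
Theorem~\ref{thm:lower}(a) and (c).
\end{proof}

\section{Numerical example}

We evaluate the two explicit limits $U^*$ and $\Phi(Nd)/N$; no closed-loop
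simulation is reported. In SI units, take $\overline m=2000$,
$\overline\tau=0.4$, $\overline c=0.4$ and $\overline\mu=0.05$, as in
\citet{llg}. Let $g=9.8$, $\tau_0=0.4$, $\overline u_0=2$, $\overline v_0=30$
and $\overline\sigma_1=1$.

Inequality \eqref{Uexplicit} gives $U^*\le6160$\,N. A leader which starts from
rest and applies $u_0=2$ for $15$\,s, and $u_0=0$ afterwards, satisfies A1. At
the end of the $15$\,s it has $v_0\ge29.2$ and $a_0\ge0$. Evaluating
$G_\theta$ there, with the largest parameters and $\sigma=-1$, gives
$U^*\ge6121$\,N.

For $T\le15$,
$\Phi(T)=\overline u_0[T^2/2-\tau_0T+\tau_0^2(1-e^{-T/\tau_0})]$. With
$d=0.05$\,s, the lower bound of Theorem~\ref{thm:lower}(a) is about $0.1$\,mm
for $N=1$, $5.3$\,mm for $N=8$ and $0.21$\,m for $N=100$. It tends to
$\overline v_0d=1.5$\,m as $N\to\infty$. These lower bounds hold for any input
limit. We do not claim that this value of $d$ is below $d_0$.

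\section{Conclusion}

We have extended the event-triggered ESO approach to constant-spacing platoons
with input saturation and input delay. For $U>U_\Delta$ and small $d$, the
optimal precision has order $\min\{N^2d^3,d\}$, and one law attains this order
for every $N$. For a platoon which starts at the nominal velocity with zero
acceleration, $U^*$ is the exact threshold of the input limit.

The constants in the upper and lower bounds do not match, and the delay margin
$d_0$ given by the proof is conservative. The case $U=U^*$, measurement noise
and the optimal dependence of the inter-event time on $N$ are not treated.

\appendix

\section{Proof of Lemma \ref{lem:track}}

We drop the index $i$, except in $d_i$. Constants $C$ depend only on the data,
$\varrho$ and $S$, and not on $\kappa$, $h$ or $d$. Let
\[
x=(\tilde p/\lambda^3,\ \dot{\tilde p}/\lambda^2,\
\ddot{\tilde p}/\lambda)^{\mathsf T},\qquad
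u^\circ=G_{\theta(t)}(v,a,w),\qquad \theta(t)=(m,c,\mu,\tau,\sigma(t)).
\]
By \eqref{follower}, \eqref{match} and \eqref{w}, we have $x(0)=0$ and
\begin{equation}\label{xdyn}
\lambda\dot x=Ax+(0,0,1)^{\mathsf T}(\dot a-w),\qquad
\dot a-w=b\,[u(t-d_i(t))-u^\circ],
\end{equation}
where $A$ is the companion matrix of $(s+1)^3$. Moreover,
\[
(v,a,w)=(\dot Y,\ddot Y,Y^{(3)})
+(\lambda^2x_2,\ \lambda x_3,\ -x_1-3x_2-3x_3).
\]
We have $|G_\theta[Y]|\le\cU(\varrho)<U$ for all $\theta\in\Theta$, and
$\lambda\le1$. By \eqref{jets} and the uniform continuity of $G$ on bounded
sets, there is $\gamma\in(0,1]$, depending only on the data and $\varrho$,
such that $|x|\le\gamma$ implies $|u^\circ|\le U$.

Between two events, $u(t-d_i(t))$ is a given bounded measurable function of
time, so the solution exists locally and is unique. Let $[0,T)$ be the largest
interval on which the solution exists, the events are locally finite and
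$|x|<\gamma$. We work on this interval.

Since $|u|\le U$, the signals $v,a,w,\dot a$ are bounded by $C$. Then
\eqref{xdyn} gives $|\dot x|\le C/\lambda$. Together with
$|Y^{(4)}|\le S/\lambda$ and A2, this gives
\begin{equation}\label{slow}
|\dot w|+|\dot u^\circ|\le C/\lambda=C\kappa l .
\end{equation}
From \eqref{eso} and \eqref{w},
\begin{equation}\label{obs}
\dot{\hat q}=l(q-\hat q),\qquad q-\hat q=(\dot a-w)+\hat b(\zeta-u).
\end{equation}
Put $\beta=b/\hat b$. Then $\beta\in[\beta_0,1]$ with
$\beta_0=\underline m\,\underline\tau/(\overline m\,\overline\tau)$, and
\begin{equation}\label{zeta}
\dot\zeta=\dot w/\hat b-l\big[\beta\big(u(t-d_i(t))-u^\circ\big)+\zeta-u\big].
\end{equation}
Thus $|\dot\zeta+l\zeta|\le Cl$. As $\zeta(0)=w(0)/\hat b$ is bounded, we get
$|\zeta|\le C$ and $|\dot\zeta|\le Cl$. Hence $|q-\hat q|\le C$ by
\eqref{obs}. By \eqref{trigger}, consecutive events are at least
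$\kappa U/(Cl)=\kappa^3hU/C$ apart.

Since $ld\le\kappa$, the triggering rule and the bound on $\dot\zeta$ give
\begin{equation}\label{hold}
|u(t)-\sat_U\zeta(t)|+|u(t-d_i(t))-\sat_U\zeta(t)|\le C\kappa,\qquad t\ge d.
\end{equation}
Let $\omega=\zeta-u^\circ$. By \eqref{slow}, \eqref{zeta} and \eqref{hold},
for almost all $t\ge d$,
\[
\Big|\dot\omega+l\big[\beta(\sat_U\zeta-u^\circ)+(\zeta-\sat_U\zeta)\big]\Big|
\le C\kappa l .
\]
Because $|u^\circ|\le U$, each of the two differences in parentheses is zero
or has the sign of $\omega$, and their sum is $\omega$. Therefore
$\frac{d}{dt}|\omega|\le-\beta_0l|\omega|+C\kappa l$ for almost all $t\ge d$,
and $|\sat_U\zeta-u^\circ|\le|\omega|$. For $t\le d$ we have $lt\le1$, and
both $\omega$ and $\dot a-w$ are bounded. With \eqref{xdyn} and \eqref{hold},
it follows that
\[
|\omega|+|\dot a-w|\le Ce^{-\beta_0lt}+C\kappa\qquad\text{on }[0,T).
\]
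Finally, $|e^{At}|\le Ce^{-t/2}$ and $\lambda l=1/\kappa$, so
\[
|x(t)|\le\frac C\lambda\int_0^te^{-(t-t')/(2\lambda)}
\big(e^{-\beta_0lt'}+\kappa\big)\,dt'
\le C\Big(\frac1{\beta_0\lambda l}+2\kappa\Big)\le C\kappa .
\]
Choose $\kappa_0$ so that the last bound is at most $\gamma/2$. The events
cannot accumulate, and all states stay bounded on bounded intervals. A finite
$T$ would therefore contradict maximality. So $T=\infty$, and $|x|\le1$ gives
$|\tilde p|\le\lambda^3$. \qed

\section{Proof of Lemma \ref{lem:filter}}

(a) Since $W_i=L^{-1}(1-(1+Lihs)^{-1})$, we have $\|W_i\|_1\le2/L$. Hence
\[
\|F_i-1\|_1\le\frac8L+\frac{4(4L+8)}{L^2}\le\frac{56}L=\frac\eta2\le\frac12 .
\]
The Neumann series of $1/F_i$ converges in $\|\cdot\|_1$, so $1/F_i$ is stable
and proper, with norm at most $2$. The claims follow.

(b) The impulse response of $(1+hs)^{-j}$ is a gamma density, which has
integral one and is unimodal. So $\|s(1+hs)^{-j}\|_1$ is twice its maximum.
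The maximum is $1/h$ for $j=1$. For $j\ge2$, Stirling's inequality bounds it
by
\[
\frac{(j-1)^{j-1}e^{-(j-1)}}{h\,(j-1)!}\le\frac1{h\sqrt{2\pi(j-1)}}
\le\frac1{h\sqrt j}.
\]
Now $K^j$ is a product of four factors $(1+hs)^{-j}$. Attaching one factor $s$
to each of $k$ of them proves (b).

(c) We have
\begin{equation}\label{oneK}
s^{-1}(1-K)=h\sum_{k=1}^4(1+hs)^{-k}.
\end{equation}
This proves the claim for $i>n$, where $H_i=K$.

Let $i\le n$. For $1\le j\le n$, we have $W_j+LW_j^2=jhs+O(s^3)$ as $s\to0$.
Therefore
\[
F_j=1+4jhs+(8j^2-2j)h^2s^2+O(s^3)=K^{-j}+O(s^3),
\]
which also holds for $j=0$. Thus the stable, strictly proper function
\[
E=s^{-1}(F_{i-1}-KF_i)=s^{-1}(F_{i-1}-F_i)+s^{-1}(1-K)F_i
\]
has a zero of order at least two at $s=0$.

Let $\alpha=1/(2Lih)$, and let $\|D\|_{1,\alpha}$ be the total variation of
the impulse response of $D$ with weight $e^{\alpha t}$. This norm is
submultiplicative, and $\|(1+Ts)^{-1}\|_{1,\alpha}\le2$ for $0<T\le Lih$. By
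\eqref{F} and \eqref{oneK}, $\|s^{-1}(1-K)F_i\|_{1,\alpha}\le Ch$.

For $1\le j\le n$, the impulse response of $s^{-1}(F_j-1)$ is $\phi(t,jh)$,
where
\[
\phi(t,\vartheta)=\Big[\frac4L+\frac{4L+8-2h/\vartheta}{L^2}
\Big(1-\frac t{L\vartheta}\Big)\Big]e^{-t/(L\vartheta)} .
\]
For $h\le\vartheta\le ih$, we have
$|\phi|+\vartheta|\partial_\vartheta\phi|
\le C(1+t/\vartheta)^2e^{-t/(L\vartheta)}$ and $\alpha\le1/(2L\vartheta)$.
Hence
\[
\int_0^\infty e^{\alpha t}|\phi(t,\vartheta)|\,dt\le C\vartheta,\qquad
\int_0^\infty e^{\alpha t}|\partial_\vartheta\phi(t,\vartheta)|\,dt\le C .
\]
For $i=1$, use the first bound at $\vartheta=h$. For $i\ge2$, integrate the
second over $\vartheta\in[(i-1)h,ih]$. In both cases
$\|s^{-1}(F_{i-1}-F_i)\|_{1,\alpha}\le Ch$, and so $\|E\|_{1,\alpha}\le Ch$.

Let $\mathcal E$ be the impulse response of $E$. Its moments of orders $0$ and
$1$ vanish, so the impulse response of $s^{-2}E$ is
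$\int_t^\infty(t'-t)\mathcal E(t')\,dt'$. Consequently,
\[
\|s^{-2}E\|_1\le\int_0^\infty\frac{t^2}2|\mathcal E(t)|\,dt
\le\alpha^{-2}\|E\|_{1,\alpha}\le Ci^2h^3 .
\]
Since $s^{-3}(1-H_i)=s^{-2}E/F_{i-1}$, part (a) completes the proof. \qed

\section{Proof of Theorem \ref{thm:main}}

Constants $C$ depend only on the data and the choices C1--C3, and not on
$i,N,\kappa,h$ or $d$. We shall impose finitely many upper bounds on $\kappa$
and $h_0$, each involving only such constants. By C3,
\begin{equation}\label{osum}
\|o_i\|_*\le\frac\eta{6i^2},\qquad 3\sum_{i\ge1}\|o_i\|_*\le\eta .
\end{equation}
For the leader, put $\tilde p_0=0$ and
$y_0=[p_0-p_0(0)-v^*t-\rho_0]\mathbf 1_{t\ge0}$. The bracket and its first two
derivatives vanish at $t=0$. By A1 and A4,
\begin{equation}\label{base}
\|v^*t+y_0\|_*\le1+B,\qquad |\dot a_0|\le C .
\end{equation}
For every $i\ge0$ and $t\ge0$, we then have
\begin{equation}\label{decomp}
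p_i-p_i(0)=v^*t+\rho_i+y_i+\tilde p_i .
\end{equation}

Let $Z_i=y_{i-1}+o_i$. A vehicle is not influenced by those behind it, so we
may argue by induction on $i\ge1$. We prove the following three statements.
\begin{enumerate}
\item[(P1)] $y_i=H_i(Z_i+\nu_i)$, where $\nu_i$ vanishes for $t<0$ and
$\|\nu_i\|\le3\lambda^3$.
\item[(P2)] $\|v^*t+y_i\|_*\le\varrho_1+\eta$ and $\|v^*+\dot y_i\|\le V_i$.
\item[(P3)] The conclusions of Lemma~\ref{lem:track} hold for follower $i$,
with $\varrho$ from C1 and a number $S$ independent of $i,\kappa,h$ and $d$.
\end{enumerate}
Assume them for all followers ahead of $i$. For $i=1$, \eqref{base} takes
their place.

\medskip
\noindent\emph{Proof of (P1).}
By \eqref{X} and \eqref{decomp}, for $t\ge0$,
\[
X_i-Z_i=\tilde p_{i-1}+\rho_{i-1}-\hat\rho_{i-1}.
\]
For $t<\lambda^4$, we have $|\rho_{i-1}-\hat\rho_{i-1}|\le\Delta\lambda^8/2$.
For $t\ge\lambda^4$, this difference is at most $C\lambda^4$, because
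$|\dot a_{i-1}|\le C$ and $T_0\le1$. Since $\lambda\le\kappa$, it is at most
$\lambda^3$ for small $\kappa$. So $\|X_i-Z_i\|\le2\lambda^3$, which proves
(P1) for $i\le n$.

Let $i>n$, so that $i\ge2$. By (P2) and \eqref{osum},
\[
|v^*+\dot Z_i|\le V_{i-1}+\frac{\overline v_0\eta}{6i^2}\le V_i .
\]
Whenever $Z_i-\xi_i>3\lambda^3$, we have $X_i-\xi_i>\lambda^3$, and
\eqref{rear} gives $\dot\xi_i=V_i-v^*\ge\dot Z_i$. Likewise,
$\dot\xi_i\le\dot Z_i$ whenever $Z_i-\xi_i<-3\lambda^3$. As
$Z_i(0)=\xi_i(0)=0$, we conclude that $|\xi_i-Z_i|\le3\lambda^3$ at all times.
Since $H_i=K$, (P1) holds with $\nu_i=\xi_i-Z_i$.

\medskip
\noindent\emph{Proof of (P2).}
The products of the $H_j$ telescope. Iterating (P1) gives, for $0\le i_0<i$,
\begin{equation}\label{expand}
y_i=\frac{F_i}{F_{i_0}}K^{i-i_0}y_{i_0}+\Sigma,\qquad
\Sigma=\sum_{j=i_0+1}^i\frac{F_i}{F_{j-1}}K^{i-j+1}(o_j+\nu_j).
\end{equation}
Let $M=\lceil h^{-4}\rceil$, so that $n\le M\le2h^{-4}$. Then
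\begin{equation}\label{sums}
\sum_{j=1}^{2M}(h\sqrt j)^{-k}\le4h^{-3},\qquad k=1,2,3.
\end{equation}
Indeed, the sum is at most $2\sqrt{2M}/h$ for $k=1$ and at most $3h^{-3}$ for
$k=3$. The case $k=2$ follows by the Cauchy--Schwarz inequality.

Suppose that $i-i_0\le2M$. To estimate $\|\Sigma\|_*$, let the derivatives act
on $o_j$ in the terms containing $o_j$, and on the power of $K$ in the terms
containing $\nu_j$. By Lemma~\ref{lem:filter}(a),(b), \eqref{osum} and
\eqref{sums},
\begin{equation}\label{Sigma}
\|\Sigma\|_*\le\eta+C\lambda^3h^{-3}=\eta+C\kappa^3\le2\eta
\end{equation}
for small $\kappa$.

If $i\le2M$, take $i_0=0$. The filter $F_iK^i$ preserves constants, so
$v^*+F_iK^i\dot y_0=F_iK^i(v^*+\dot y_0)$. By \eqref{base}, \eqref{Sigma} and
Lemma~\ref{lem:filter},
\[
\|v^*t+y_i\|_*\le(1+\eta)(1+B)+2\eta=\varrho_1 .
\]
As $V_i\ge\overline v_0\varrho_1$, both parts of (P2) follow.

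If $i>2M$, the velocity bound comes from the limiter. We have
$|v^*+\dot\xi_i|\le V_i$ on $\mathbb R$, so
\[
\|v^*+\dot y_i\|=\|K(v^*+\dot\xi_i)\|\le V_i\le\overline v_0(\varrho_1+\eta).
\]
For the higher derivatives, take $i_0=i-M>n$ in \eqref{expand}. Then
$F_i=F_{i_0}$, and $\|\dot y_{i_0}\|\le C$ by (P2). Since
$1/(h\sqrt M)\le h$, Lemma~\ref{lem:filter}(b) bounds the second and third
derivatives of $K^My_{i_0}$ by $Ch$. Hence
\[
\|\ddot y_i+\tau_0y_i^{(3)}\|/\overline u_0\le Ch+2\eta\le\varrho_1,
\]
provided $Ch_0\le1$. This proves (P2).

\medskip
\noindent\emph{Proof of (P3).}
By (P2) and $\|\rho_i\|_*\le B$, we have $\|Y_i\|_*\le\varrho$. The induction
hypothesis and \eqref{osum} give $\|v^*t+Z_i\|_*\le\varrho_1+2\eta$. So, by
\eqref{jets},
\begin{equation}\label{Zbound}
\|\dot Z_i\|\le\overline v_0(1+\varrho_1+2\eta),\qquad
\|Z_i^{(3)}\|\le J:=2\overline u_0(\varrho_1+2\eta)/\tau_0 .
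\end{equation}
By (P1) and Lemma~\ref{lem:filter},
\[
\|y_i^{(4)}\|\le3\big(\|sK\|_1J+3\lambda^3\|s^4K\|_1\big)\le(6J+144)/h .
\]
Also, $\|\rho_i^{(4)}\|$ is bounded in terms of $\Delta$ and $T_0$. Thus
$\|Y_i^{(4)}\|\le S/h$ with $S$ depending only on the data and $\eta$. In
particular, $S$ does not involve the constants of Lemma~\ref{lem:track}. That
lemma applies for $\kappa\le\kappa_0$, with the same constants for every
follower. The induction is complete, and we now fix $\kappa$.

\medskip
\noindent\emph{The spacing errors.}
By \eqref{decomp} and (P1), for $t\ge0$,
\[
e_i=\Big[e_i(0)\chi\Big(\frac t{T_1i^2}\Big)+\rho_{i-1}-\rho_i\Big]
+\Big[(1-H_i)Z_i-H_i\nu_i+\tilde p_{i-1}-\tilde p_i\Big].
\]
The function $Z_i$ vanishes for $t\le0$ and has a Lipschitz second derivative
on $\mathbb R$. By Lemma~\ref{lem:filter}(c) and \eqref{Zbound},
$\|(1-H_i)Z_i\|$ is at most $Ci^2h^3$ if $ih\le1$, and at most $Ch$ if $ih>1$.
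The other terms of the second bracket are together at most $11\lambda^3$. So
the second bracket is bounded by $C\min\{i^2h^3,h\}$.

Since $|\rho_j|\le\frac32\Delta T_0$, the first bracket is bounded by
$\iota+3\Delta T_0\le(\delta+\iota)/2$. It vanishes for $t\ge T_1i^2$, and it
vanishes identically if $\iota=\Delta=0$. This proves (ii), and it proves (i)
once $Ch_0\le(\delta-\iota)/2$. Statements (iii) and (iv) follow from
\eqref{trigger} and (P3), with $C_1$ enlarged to absorb the fixed factor
$\kappa^{-3}$. \qed

\section{Proof of Theorem \ref{thm:lower}}

Throughout, $v_i(0)=v^*$, $a_i(0)=0$ and $e_i(0)=0$ for all $i$, and the input
histories are zero. We may assume that the solutions exist globally, since the
precision is infinite otherwise. Constants $C$ depend only on the data.

\medskip
\noindent\emph{Proof of (a).}
The case $d=0$ is trivial. Let $d>0$, fix the vehicle parameters, and take
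$\sigma_i\equiv0$ and $d_i\equiv d$. Suppose that vehicle $i-1$ has the same
motion on $[0,t']$ in two experiments. Proceeding in steps of length $d$, we
see that the motion and the input of vehicle $i$ agree on $[0,t']$. Its motion
therefore agrees on $[0,t'+d]$. By induction, two leaders which agree on
$[0,t']$ produce the same $p_N$ on $[0,t'+Nd]$.

Let $\Omega=v_0+\tau_0a_0$. Then $\dot\Omega=u_0$ and
$\tau_0\dot v_0+v_0=\Omega$. So every Lipschitz function $\Omega$ with
$\Omega(0)=v^*$, $|\Omega|\le\overline v_0$ and
$|\dot\Omega|\le\overline u_0$ generates a leader satisfying A1. Put
$P=Nd+\overline v_0/\overline u_0$. Let $\Omega$ go linearly from $v^*$ to $0$
on $[0,P]$, and for $k\ge1$ let
\[
\Omega(kP+t)=\pm\min\{\overline u_0t,\ \overline v_0,\ \overline u_0(P-t)\},
\qquad 0\le t\le P .
\]
We choose the signs successively. Given the earlier signs, the two choices on
the $k$th interval lead to values of $p_0(kP+Nd)$ which differ by
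$2\Phi(Nd)$, and to the same value of $p_N(kP+Nd)$. Since
$\sum_ie_i=p_0-p_N-\sum_ir_i$, one choice gives
\[
\Big|\sum_{i=1}^Ne_i(kP+Nd)\Big|\ge\Phi(Nd).
\]
Later signs do not affect this inequality. For the resulting leader, it holds
for all $k$, so $\max_i\limsup_{t\to\infty}|e_i(t)|\ge\Phi(Nd)/N$.

The function $\Phi$ is positive and continuous on $(0,\infty)$. Moreover,
$\Phi(T)\sim\overline u_0T^3/(6\tau_0)$ as $T\to0$ and
$\Phi(T)\sim\overline v_0T$ as $T\to\infty$. Hence
$\Phi(T)\ge\min\{T^3,T\}/C$, which proves (a).

\medskip
\noindent\emph{An estimate for (b) and (c).}
Give follower $1$ a constant vector $\theta=(m,c,\mu,\tau,\sigma)\in\Theta$
and the delay $d_1\equiv0$. Suppose that
$\limsup_{t\to\infty}|e_1(t)|<\varepsilon\le1$. We claim that, for large $t$,
\begin{equation}\label{apriori}
|\dot e_1|\le C\sqrt\varepsilon,\qquad |v_1|+|a_1|+|\dot a_1|\le C .
\end{equation}
The force $Q=ma_1+cv_1^2+mg\mu$ satisfies $\tau\dot Q+Q=u_1+m\tau\sigma$, so
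eventually $|Q|\le C$. As $c\ge0$, this gives $a_1\le C$. Since
$|a_0|\le\overline u_0$, we get $\ddot e_1\ge-C$. Taylor's formula yields
\[
e_1(t\pm\sqrt\varepsilon)\ge e_1(t)\pm\sqrt\varepsilon\,\dot e_1(t)
-C\varepsilon,
\]
and the first bound in \eqref{apriori} follows. It bounds $v_1$. The bound on
$Q$ then bounds $a_1$, and \eqref{follower} bounds $\dot a_1$.

\medskip
\noindent\emph{Proof of (b).}
Let $U<U^*$. By the continuity of $\cU$, there are $\theta\in\Theta$ and $x$
with $\|x\|_*<1$ and $\|G_\theta[x]\|>U$. Choose
$\varphi\in C_c^\infty(\mathbb R)$ such that
\[
\int|\varphi|\,dt=1,\qquad \gamma:=\int\varphi\,G_\theta[x]\,dt-U>0.
\]
Put $v^\sharp(t)=\chi(t/T_2)\dot x(t)$ and
\[
v_0(t)=v^*\chi(t/T_2)+\sum_{k\ge1}v^\sharp(t-2kT_2),\qquad t\ge0 .
\]
The supports of the summands do not overlap, and differentiating the cutoff
produces terms of size $O(1/T_2)$. So, for large $T_2$, this leader satisfies
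A1, and $v^\sharp=\dot x$ near the support of $\varphi$. All these choices
depend only on the data.

Since $u_1=G_\theta[p_1]$, we have
\[
G_\theta[p_0]-u_1=\Big(1+\tau\frac d{dt}\Big)
\big(m\ddot e_1+c(v_0+v_1)\dot e_1\big).
\]
Multiply by $\varphi(t-2kT_2)$, with $k$ large, and integrate. The left side
gives at least $\gamma$. On the right, integrate by parts until only
$\dot e_1$ and $(v_0+v_1)\dot e_1$ remain, multiplied by derivatives of
$\varphi$. By \eqref{apriori}, the result is at most $C\sqrt\varepsilon$. Thus
the precision is at least $\min\{1,(\gamma/C)^2\}$.

\medskip
\noindent\emph{Proof of (c).}
Let $0<\vartheta\le T/5$, and take
\[
p_0(t)=p_0(0)+\int_0^tv^*\chi(t'/T_2)\,dt'
+\alpha\vartheta^3\big(1-\chi(t-T_2)\big)\cos(\pi t/\vartheta)\,
\mathbf 1_{t\ge T_2}.
\]
The first three derivatives of the last term are $O(\alpha)$, uniformly in
$\vartheta\le1$. So A1 holds for a large $T_2$ and a small $\alpha>0$, both
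depending only on the data.

There are arbitrarily large integers $k$ such that $u_1$ is constant on
$(k\vartheta,(k+4)\vartheta)$. On such an interval, differentiating
\eqref{follower} and using \eqref{apriori} gives $|p_1^{(4)}|\le C$. Consider
the fourth difference at the points $k\vartheta,\dots,(k+4)\vartheta$. Its
modulus is $16\alpha\vartheta^3$ for $p_0$, at most $C\vartheta^4$ for $p_1$,
and at most $16\varepsilon$ for $e_1$. Hence
\[
\varepsilon\ge\alpha\vartheta^3-C\vartheta^4 .
\]
Take $\vartheta=T\min\{1/5,\alpha/(2C)\}$. The precision is then at least
$\min\{1,\alpha\vartheta^3/2\}$, which proves (c). \qed

\end{document}
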